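# Deep Distributed Convolutional Neural Networks with Random Failures: Universality and the Percolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximation theory of deep convolutional neural networks assumes that every unit works. This assumption is violated under dropout and in distributed implementations. A fully connected network can average failures away, but a convolutional neuron has only a few inputs, all of them nearby. We study one-channel deep distributed convolutional neural networks in which every activation, in every layer, works with a fixed probability $p$. We prove that the threshold for universality is exactly the critical probability $p_c$ of oriented percolation on the graph of the convolution. For $p>p_c$, every continuous functional of a finely sampled signal can be approximated with high probability, using three fixed filter masks. For $p<p_c$, only additive functionals can be approximated. Throughout the range $p>p_c$ we also obtain rates of approximation, with the optimal exponent for sufficiently smooth functions.

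Keywords: deep learning, convolutional neural networks, universality, dropout, oriented percolation

Mathematics Subject Classification: 68T07, 41A25, 60K35

## 1 Introduction and Main Results

Let $\sigma(u)=\max\{u,0\}$ and fix a filter length $s\ge1$. A **deep distributed convolutional neural network** (DDCNN) of depth $J$ on $\mathbb R^d$, introduced by Zhou [17], has widths $d_j=d+js$ and filter masks $w^{(j)}$ supported on $\{0,\dots,s\}$. We write it as

$$\phi^{(1)}_i=\sum_{k=1}^d w^{(1)}_{i-k}x_k,\qquad \phi_i^{(j+1)}=\sum_{k=1}^{d_j}w^{(j+1)}_{i-k}\,\omega^{(j)}_{k,i}\,\sigma\big(\phi^{(j)}_k-b^{(j)}_{k,i}\big),\tag{1.1}$$

$$f^*(x)=\sum_{k=1}^{d_J}c_k\,\omega^{(J)}_k\,\sigma\big(\phi_k^{(J)}-b_k^{(J)}\big).\tag{1.2}$$

In [17] all the factors $\omega$ equal 1. When the biases $b^{(j)}_{k,i}$ do not depend on $i$, the network is an ordinary **deep convolutional neural network** (DCNN). Universality was proved for DDCNNs in [17] and for DCNNs in [18], and rates for Hölder functions are given in [15]. These proofs form linear features by multiplying Toeplitz matrices. When terms of (1.1) are lost at random, the features become random sums over surviving paths, and the proofs no longer apply.

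Random loss of terms is the mechanism of dropout [12]. Universality under dropout was proved for general feedforward networks in [10], and Sobolev rates at bounded depth were obtained in [16]. Both works allow a neuron to have arbitrarily many inputs.

Reliable computation with a bounded number of inputs per unit goes back to von Neumann [14]. Exact noise thresholds are known for certain Boolean formulas [4], whose wiring has no geometric constraint. Gács [5] showed that one-dimensional local computation is possible when the noise is sufficiently small. Oriented percolation was used in [9] to bound the flow of information through noisy grids. To our knowledge, neither a threshold nor universality at any fixed positive failure rate has been established for the networks (1.1). In this paper we determine the threshold.

**Definition 1.** Let $0<p<1$ and $q=1-p$. Under **link failures**, all factors $\omega$ are independent Bernoulli variables with mean $p$. Under **neuron failures**, $\omega^{(j)}_{k,i}=\omega_k^{(j)}$ for all $i$, and the $\omega^{(j)}_k$ are independent Bernoulli variables with mean $p$. The masks, biases and coefficients are chosen without knowledge of $\omega$.

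All our results hold for both models. Consider the graph with sites $(k,j)$, $k\in\mathbb Z$, and edges $(k,j)\to(i,j+1)$ for $0\le i-k\le s$. Call such an edge **open** if $\omega^{(j)}_{k,i}=1$. Let $p_c\in(0,1)$ be the infimum of those $p$ for which an infinite open path starts at a given site with positive probability. It depends on $s$ and on the model. For $s=1$ its numerical values are about $0.7055$ for neurons and $0.6447$ for links [7].

For fixed $d$, the whole first layer fails with a probability bounded away from zero. So the resolution of the input must grow, and we take the input to be a sampled signal. Let $\mathcal X$ be the uniform closure of the step functions on $(0,1]$ with steps of the form $(a,b]$. It contains $C[0,1]$. For $u\in\mathcal X$ we write

$$f^*(u)=f^*\big(u(1/d),u(2/d),\dots,u(1)\big).$$

A vector $x\in\mathbb R^D$ is identified with the signal equal to $x_a$ on $((a-1)/D,a/D]$. It therefore enters the network by nearest neighbor upsampling.

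**Definition 2.** Let $K\subset\mathcal X$ be compact. A functional $F\in C(K)$ is **reliably approximable** if for every $\epsilon>0$ and all large $d$ there is a network with

$$\sup_{u\in K}\mathbb P\big(|f^*(u)-F(u)|>\epsilon\big)\le\epsilon .$$

As in [14], the probability is taken for each input separately.

**Theorem 1.** *Let $s\ge1$ and let $K\subset\mathcal X$ be compact.*

*(a) If $p>p_c$, every $F\in C(K)$ is reliably approximable. This can be done by DCNNs which use only the masks*

$$\mathbf e=(1,0,\dots,0),\qquad \Delta=(1,-1,0,\dots,0),\qquad \mathbf 1=(1,\dots,1).$$

*(b) If $p<p_c$ and $F$ is reliably approximable by DDCNNs, of any depths and with any parameters, then*

$$F(z+u+v)-F(z+u)-F(z+v)+F(z)=0\tag{1.3}$$

*whenever these four signals lie in $K$ and, for some $a$, $u$ vanishes on $(a,1]$ and $v$ vanishes on $(0,a]$.*

**Corollary 1.** *The reliably approximable functions on $[0,1]^D$ are all the continuous functions if $p>p_c$. They are exactly the continuous functions $f_1(x_1)+\dots+f_D(x_D)$ if $p<p_c$.*

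Our second theorem is quantitative. For $\alpha=r+\beta$ with $r\in\mathbb Z_+$ and $0<\beta\le1$, let $H^\alpha$ be the unit ball of the Hölder space $C^{r,\beta}([0,1]^D)$.

**Theorem 2.** *Let $p>p_c$, $D\ge2$, $\alpha>0$ and $\gamma=\min\{2\alpha/D,1/2\}$. For every $f\in H^\alpha$ there is a DCNN on $\mathbb R^d$ of depth at most $d^{1+o(1)}$, using only the masks $\mathbf e,\Delta,\mathbf 1$, such that*

$$\sup_{x\in[0,1]^D}\mathbb P\big(|f^*(x)-f(x)|>d^{-\gamma+o(1)}\big)=O(1/\log d),\tag{1.4}$$

*uniformly in $f$ as $d\to\infty$. Conversely, there is $c=c(p)>0$ such that for every DDCNN and every $x$,*

$$\mathbb P\big(|f^*(x)-f(x)|\ge c|f(x)|/\sqrt{d_J}\big)\ge c.\tag{1.5}$$

The exponent $\gamma$ does not deteriorate as $p$ decreases to $p_c$. By (1.5) it is optimal for networks of this depth when $\alpha\ge D/4$. We do not claim optimality for $\alpha<D/4$, and we do not decide the single case $p=p_c$.

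## 2 Novelty of Analysis

With the mask $\mathbf 1$ and zero biases, positivity spreads exactly along open paths. A strip of neurons can therefore store a bit, as the presence or absence of activity, for every $p>p_c$. Joining two strips computes OR.

The obstacle is negation. The neuron $\sigma(1-h)$ fires when $h$ is silent, but it also fires when $h$ has failed. A single false spike can then ignite a whole strip.

Our main novelty is a negation which overcomes this. We negate $m$ neurons and pass the results through a test that fires only if all $m$ results equal 1 and every connection of the test works. The test almost never fires. However, its false firings are exponentially rarer than its true ones. With a suitable number of tests, many true spikes occur and no false spike occurs, with high probability. Since the test may be arbitrarily inefficient, it imposes no further condition on $p$.

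Our second novelty concerns the input. A continuous network cannot turn every real number into a clean bit. We use the failures themselves to discard the one comparison that may be undecided.

Our third novelty concerns the output. An active strip forgets its initial state completely. Its law is then known, so the linear output (1.2) can be calibrated exactly.

Section 3 proves the percolation estimates by the block method of Bezuidenhout and Grimmett [2] and a contour argument as in [3]. Estimates of this kind are known in the full plane [6]; we prove the versions for strips that we need. Section 4 constructs reliable logic. It uses von Neumann's majority restoration [14] and a classical planar crossover [11], and our test is similar in spirit to postselection [8]. Section 5 completes the approximation scheme.

## 3 Percolation in Strips

Assume $p>p_c$. In Sections 3 and 4.1, the constants $c,C>0$ depend only on $p$ and $s$.

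The **position** of the site $(i,j)$ is $y=i-sj/2$. Distances refer to positions, and a **strip** is the set of sites with positions in a given interval. The model is invariant under translations between sites and under reflection in the position of a site. Edges leaving different sites are independent. Increasing events are positively correlated, as are decreasing events (Harris' inequality).

We repeatedly use the following fact.

**(F)** Given $r$, for each sufficiently large $g$, a site in a strip of width at least 2 is joined inside the strip to all its sites $g$ layers higher and within distance $r$, with probability at least $c(g)>0$.

Indeed, it suffices that boundedly many nearby edges be open. These sufficient events are independent for sites which are far apart.

### 3.1 A block estimate

**Lemma 1.** *For each $\epsilon\in(0,1)$ there are integers $n,h,T_0$ with the following property. Let $A$ consist of at least $n$ sites of one layer with positions in $I=[z-h,z+h)$. With probability at least $1-\epsilon$, open paths from $A$ staying in $[z-3h,z+3h]$ reach, $T_0$ layers higher, at least $n$ sites in each of $I-2h$, $I$ and $I+2h$.*

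*Proof.* An *$r$-seed* consists of all sites of a layer within distance $r$ of one site, its center. A set *survives* if an infinite open path starts in it. By ergodicity, the survival probability of an $r$-seed tends to 1 as $r\to\infty$.

*Step 1: two moves.* Let $0<\delta<1$. Take an $r$-seed centered at position 0 of layer 0 which survives with probability greater than $1-\delta^4$. For $a>r$, follow its open paths until they first reach layer $b$ or a position $|y|\ge a$. Let $X(a,b)$ count the end sites with $|y|<a$, and let $Y(a,b)$ count the others.

Given the edges leaving the sites with $|y|<a$ below layer $b$, the seed dies with probability at least $q^{(s+1)(X+Y)}$. By Lévy's zero-one law, $X+Y\to\infty$ almost surely on survival, along any increasing sequence $a,b\to\infty$. The same holds with $a=\infty$.

Fix $M$. For large $b$ and then large $a$, we have $\mathbb P(X<2M)\le\delta^2$. For fixed $a$ this probability tends to 1 as $b\to\infty$, since all edges leaving some layer of the strip are closed. So there are arbitrarily large $a,b$ with

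$$\mathbb P(X(a,b)<2M)\le\delta^2<\mathbb P(X(a,b+1)<2M).$$

For sufficiently large such pairs, Harris' inequality gives

$$\mathbb P(X(a,b+1)<2M)\,\mathbb P(Y(a,b+1)<2M)<\delta^4 .$$

Hence $\mathbb P(Y(a,b+1)<2M)\le\delta^2$. By reflection and Harris' inequality again, each of $X(a,b)$ and $Y(a,b+1)$ counts at least $M$ sites with $y\ge0$ with probability at least $1-\delta$.

Choose $M$ large in terms of $r$ and $\delta$. By (F), one of $M$ such sites produces a new $r$-seed with probability at least $1-\delta$. Only unexamined edges are needed, above layer $b$ or in the half-plane $y\ge a$. Thus each of the following moves, in whichever horizontal direction we choose, succeeds with probability at least $1-2\delta$.

- An *upward move* shifts the center by an amount in $[0,a]$ and takes between $b$ and $2b$ layers.
- A *sideways move* shifts it by an amount in $[a,2a]$ and takes at most $2b$ layers.

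The paths stay within $2a$ of the old center. By always selecting the earliest new seed, we may concatenate moves using the Markov property.

*Step 2: steering.* Choose $r_0$ such that an $r_0$-seed dies with probability at most $\epsilon/8$. By (F), choose $n$ such that any $n$ sites of a layer produce an $r_0$-seed a fixed number of layers later, with probability at least $1-\epsilon/8$.

Put $\delta=\epsilon q^{(s+1)n}/1440$ and choose $r$ as in Step 1. The population of a surviving seed tends to infinity. So, by (F), there is $t_0$ such that $A$ produces an $r$-seed after exactly $t_0$ layers with probability at least $1-\epsilon/2$. Choose $a\ge st_0$ and $b$ as in Step 1, and put $h=10a$. The center of this seed is within $2h$ of $z$.

Let $z'\in\{z-2h,z,z+2h\}$. At most 40 sideways moves bring the center within $2a$ of $z'$. Then 80 upward moves directed toward $z'$ keep it there. Except with probability $240\delta$, we obtain an open path within $3h$ of $z$ which passes within $4a$ of $z'$ exactly $t_0+80b$ layers above $A$.

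Suppose that one layer earlier such paths reach fewer than $n$ sites of $[z'-h,z'+h)$. Then all edges leaving these sites are closed with conditional probability at least $q^{(s+1)n}$, in which case no path as above exists. So the supposition has probability at most $240\delta q^{-(s+1)n}=\epsilon/6$. Take $T_0=t_0+80b-1$ and sum over $z'$. □

### 3.2 A contour estimate

**Lemma 2.** *Let $\ell\ge2$ and $H\ge6\ell$. Consider the graph on $\{1,\dots,\ell\}\times\{0,\dots,H\}$ with edges $(k,t)\to(k',t+1)$ for $|k-k'|\le1$. Suppose that every set $S$ of edges is entirely closed with probability at most $\epsilon_0^{|S|}$, where $\epsilon_0$ is a sufficiently small absolute constant. Then a set $A$ in row 0 reaches at least $3\ell/4$ vertices of row $H$, except with probability at most $2^{-|A|}+H2^{-\ell}$.*

*Proof.* For a vertex set $V$, let $\partial V$ be its edge boundary. It consists of $\mathrm{out}(V)$ edges leaving $V$ and $\mathrm{in}(V)$ edges entering it. In-degrees and out-degrees agree outside the extreme rows, so

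$$\mathrm{out}(V)-\mathrm{in}(V)=\sum_{v\in V\cap\text{row }0}\deg v-\sum_{v\in V\cap\text{row }H}\deg v.\tag{3.1}$$

Connectivity will refer to the undirected graph, whose cycle space is generated by 4-cycles. If $V$ and its complement are connected, then $\partial V$ is a minimal cut. It is therefore connected, when two edges are called adjacent if they lie on a common 4-cycle [13].

Call an edge set *heavy* if at least a quarter of it is closed. A given set of $n$ edges is heavy with probability at most $2^n\epsilon_0^{n/4}$. At most $C^n$ connected sets of $n$ edges contain a given edge. Hence the event $E$ that no connected heavy set has $\ell$ or more edges fails with probability at most $H2^{-\ell-1}$.

Suppose that $E$ holds and that the set $U$ reached from $A$ misses row $H-1$. Delete from the graph the component of $U^c$ containing the top two rows, and let $V_1,V_2,\dots$ be the components of what remains. Each $V_i$ meets $A$ and has connected complement, and all edges leaving it are closed. By (3.1), $\partial V_i$ is heavy and has size $n_i\ge|V_i\cap\text{row }0|$.

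Since $n_i<\ell$ on $E$, the set $\partial V_i$ has an edge between rows 0 and 1 within distance $n_i+1$ of any chosen point of $A\cap V_i$. The boundaries are disjoint and have total size $n\ge|A|$. Choosing the representatives in $A$, the sizes, the initial edges and the shapes gives at most $C^n$ possibilities for their union. Therefore

$$\mathbb P(E,\ A\text{ does not reach row }H-1)\le(C\epsilon_0^{1/4})^{|A|}\le2^{-|A|}.$$

The same argument applies with all edges reversed. Sum its bound over the subsets of row $H$ of size at least $\ell/4$. On $E$, except with probability $2^{-\ell-1}$, at least $3\ell/4$ vertices of row $H$ are then reached from row 1.

It remains to show that on $E$, a vertex $a$ of row 0 which reaches row $H-1$ reaches every such vertex $b$. Suppose not. Let $V^c$ be the component of $b$ in the complement of the set reached from $a$. Then $V$ and $V^c$ are connected, and both meet each of the rows $1,\dots,H-1$. Thus $|\partial V|\ge H\ge6\ell$. All edges leaving $V$ are closed, and (3.1) gives $\mathrm{out}(V)\ge(|\partial V|-3\ell)/2\ge|\partial V|/4$. This contradicts $E$. □

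### 3.3 Survival and loss of memory

**Lemma 3.** *Consider a strip of sufficiently large width $\ell$ and of height $T\in[\ell^3,\ell^4]$. For a set $A$ in its bottom layer, let $\xi(A)$ be the set of top sites reached from $A$ inside the strip. Let $\xi_*$ be the set reached from the whole bottom layer. Then:*

*(i) $\mathbb P(\xi(A)=\emptyset)\le e^{-c|A|}$.*

*(ii) $\mathbb P(\xi_*\cap B=\emptyset)\le e^{-c|B|}$ for every set $B$ of top sites.*

*(iii) With probability at least $1-e^{-c\ell}$, we have $|\xi_*|\ge c\ell$ and $\xi(A)\in\{\emptyset,\xi_*\}$ for every $A$.*

*Proof.* Apply Lemma 1 with $\epsilon=\epsilon_0^{12}$. Tile the strip, apart from bounded margins, by intervals of length $2h$ whose concentric triples lie in the strip. An interval is *occupied* in a layer if it contains at least $n$ reached sites. The reached set is *dense* if at least three quarters of the intervals are occupied.

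Observe the process every $T_0$ layers. If an occupied interval fails the event of Lemma 1, close the edges leaving the corresponding vertex of the graph in Lemma 2. Given the past, these failures are independent for intervals whose indices differ by at least 4. So a set $S$ of edges is closed with probability at most $\epsilon^{|S|/12}$, and Lemma 2 applies. Every interval reached in that graph from an occupied one is occupied.

By (F), a bounded number of initial layers turns $A$ into a set $A'$ of occupied intervals with $\mathbb E\,2^{-|A'|}\le e^{-c|A|}$. The number of these layers may have any prescribed residue modulo $T_0$. Since $|A|\le\ell+1$, Lemma 2 yields

$$\mathbb P(\text{the set reached from }A\text{ after }t\text{ layers is not dense})\le e^{-c|A|},\qquad C\ell\le t\le\ell^4.\tag{3.2}$$

This proves (i) and the bound on $|\xi_*|$.

Reading paths backward gives the same model. For neuron failures the only difference is that a backward path must also have its last site working, while the state of its first site is irrelevant. A dense set contains a working site except with probability $e^{-c\ell}$. Hence (ii) follows too.

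Now let $t\ge\ell^3/3$. Apply (3.2) in successive periods of $C\ell$ layers during the first $\ell^3/4$ layers. In each period a nonempty set becomes dense with probability at least $c$. At the first success, apply (3.2) once more, up to layer $t$. It follows that the reached set in layer $t$ is empty or dense, except with probability $e^{-c\ell}$.

Fix a bottom site $a$ and a top site $b$. Explore forward from $a$ to layer $t=\lfloor T/2\rfloor$, and backward from $b$ to layer $t+g$, where $g$ is a large constant. For neuron failures leave the variables of layers $t,\dots,t+g$ unexamined. If both sets are dense, half of the intervals contain sites of both. By (F) the sets are then joined across the gap, except with probability $e^{-c\ell}$. Thus

$$\mathbb P\big(\xi(\{a\})\ne\emptyset,\ b\in\xi_*\setminus\xi(\{a\})\big)\le e^{-c\ell}.$$

Summing over $a,b$ proves (iii). □

## 4 Deeper Layers for Computing Boolean Functions

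All networks constructed below are DCNNs. We **block** a neuron by giving it a bias so large that its activation vanishes for all inputs in $K$ and all failure patterns. Such biases can be chosen layer by layer.

For an integer $L$, the **lanes** are the strips $[2kL,2kL+L]$ contained in $[1,d]$. Their sites belong to the network in every layer. Neurons outside the lanes are blocked unless stated otherwise.

In a given layer, a lane **carries 0** if all its values $\phi$ vanish. It **carries 1** if they all lie in $\{0\}\cup[1,\infty)$ and at least $\sqrt L$ of them are positive.

A **run** in a strip consists of $T=27L^3$ layers with mask $\mathbf 1$ and zero biases in that strip. It maps a set $A$ of positive activations to the positive set $\xi(A)$, and it keeps values in $\{0\}\cup[1,\infty)$.

### 4.1 Four operations

We use the operations KEEP, CLEAR (set to 0) and NOT on one lane. We also use MERGE, which gives two adjacent lanes the OR of their bits.

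**Lemma 4.** *Let $m$ be large and $L\ge e^{Cm^2}$. There is a fixed sequence of $O(L^3)$ masks, called a stage, in which these operations can be assigned to the lanes by the choice of biases. Given input lanes which carry bits, the operations act independently, with the following errors.*

*(i) KEEP, CLEAR and MERGE produce the correct bits except with probability $e^{-c\sqrt L}$.*

*(ii) After NOT the lane carries a bit except with probability $e^{-c\sqrt L}$. This bit is wrong with probability at most $\eta=e^{-cm}$.*

*Proof.* The stage consists of a run, one layer with mask $\Delta$, and $2m+T$ layers with mask $\mathbf 1$. Different operations use disjoint variables $\omega$. CLEAR blocks the lane.

For KEEP and NOT the first run takes place in the lane. For MERGE it takes place in the strip of width $3L$ spanned by both lanes. If all input bits are 0, the strip stays zero. Otherwise, by Lemma 3, its positive set equals $\xi_*$ except with probability $e^{-c\sqrt L}$.

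Before applying $\Delta$, block all neurons of even index. For odd $i$ in the lane, the next values are

$$\phi'_i=\omega_{i,i}\,\phi_i,\qquad \phi'_{i+1}=-\omega_{i,i+1}\,\phi_i .\tag{4.1}$$

These factors $\omega$ are independent of $\xi_*$. Let $B$ be a set of odd sites. Apply Lemma 3(ii) to the subset of $B$ on which the relevant factor equals 1. For $\nu\in\{0,1\}$ this gives

$$\mathbb P\big(\text{no }i\in B\cap\xi_*\text{ has }\omega_{i,i+\nu}=1\big)\le e^{-c|B|}.\tag{4.2}$$

For KEEP and MERGE, use zero biases in each lane for the rest of the stage. Apply (4.2) with $\nu=0$ to $c\sqrt L$ disjoint sets of about $\sqrt L$ odd sites in the middle of the lane. An active lane has at least $c\sqrt L$ positive values after (4.1), except with probability $e^{-c\sqrt L}$. Lemma 3 now proves (i).

For NOT we first describe one **test**. Take a set $B$ of $m$ consecutive odd sites, and give the sites of $B+1$ the bias $-1$. Their activations are

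$$U_i=\sigma(1-\omega_{i,i+1}\phi_i)\in\{0,1\},\qquad i\in B.$$

Choose a site $v$, $2m$ layers higher, which has all sites of $B+1$ as ancestors. Let $\Gamma$ be the number of paths from $B+1$ to $v$. Use zero biases in between, and give $v$ the bias $\Gamma-1$.

The value at $v$ counts the open paths from those sites for which $U_i=1$. So the activation of $v$ is 1 if all $U_i=1$ and all $\Gamma$ paths are open, and it is 0 otherwise. The event that these paths are open is independent of the $U_i$. It involves $O(m^2)$ variables, so its probability $\pi$ is at least $e^{-Cm^2}$.

Place $\lceil m/\pi\rceil$ translates of this test in the middle of the lane, $8sm$ sites apart. The assumption on $L$ leaves room for them, and they do not interact. In their first and last layers, block all other neurons of the lane. Finish the stage with a run. By Lemma 3(iii), the lane then carries a bit except with probability $e^{-cL}$.

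If the input is 0, all $U_i$ equal 1. The number of firing tests is binomial with mean at least $m$. By Lemma 3(i), the final set is empty with probability at most $e^{-cm}$.

If the input is 1, apply (4.2) with $\nu=1$. The probability that some test fires is at most

$$e^{-c\sqrt L}+\lceil m/\pi\rceil\,\pi\,e^{-cm}\le e^{-c'm}.$$

When no test fires, the lane carries 0. This proves (ii). □

### 4.2 A reliable array of processors

An **array program** acts on $N$ processors in a row, each holding a word of $O(\log d)$ bits. It has $O(N)$ rounds. In each round, some disjoint pairs of adjacent processors replace their words by the outputs of Boolean circuits of size $(\log d)^{O(1)}$ applied to these words. The circuits may depend on the pair and on the round. Initially each processor holds one input bit, and the result is the final word of one processor.

From now on, constants may also depend on the constants in this description.

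**Lemma 5.** *There are $L=\exp(\Theta((\log\log d)^2))$ and $N=d^{1-o(1)}$ with the following property. Let the processors occupy $N$ equal consecutive groups of lanes spanning $[1,d]$, up to margins of length $d^{o(1)}$. Suppose that one lane of each group carries its input bit and the others carry 0. Then any array program can be executed in $d^{1+o(1)}$ layers. With probability $1-O(1/\log d)$, specified lanes carry the bits of its result.*

*Proof.* Use lanes as registers, with a sufficiently large constant number of empty lanes between neighboring registers. MERGE with an empty lane copies a bit, and together with CLEAR it moves a bit.

By copying, merging and negating, we can insert $c=\mathrm{NOR}(a,b)$ between neighboring bits $a,b$. Doing this twice more gives

$$a,\quad b\wedge\neg a,\quad c,\quad a\wedge\neg b,\quad b.$$

Clearing $c$ and merging its neighbors gives $a,\ a\oplus b,\ b$. Hence we can replace either of $a,b$ by $a\oplus b$, and three such replacements swap them.

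So swapping, copying, negating and taking OR each cost $O(1)$ stages. We clear the spare lanes after each of these steps. Call a wrong NOT a *fault*. A fault corrupts at most the two registers involved in its step.

Let $\kappa=\lceil10\log d\rceil$, and store each word in $R=8\kappa+1$ copies. The initial copies are made with MERGE and CLEAR only. For each pair in a round, perform $R$ computations, each in its own registers. Each computation copies the old words, takes bitwise majorities, and evaluates the circuit. Operands are brought together by swaps, and the old copies are only read or moved. The $R$ results become the new copies.

This takes at most $G=(\log d)^{O(1)}$ lanes, stages and NOT operations per pair and round.

Suppose that each old word has at most $2\kappa$ wrong copies, and that the pair suffers at most $\kappa$ faults in the round. Then at most $4\kappa<R/2$ copies of each old word are ever wrong. Every computation whose own registers are untouched by faults is therefore correct. So at most $2\kappa$ new copies are wrong.

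Choose $m=\Theta(\log\log d)$ with $G\eta\le1/\log d$, and put $L=\lceil e^{Cm^2}\rceil$. There is room for $N\asymp d/(GL)$ processors. By Lemma 4, a given pair has more than $\kappa$ faults in a given round with probability at most $(G\eta)^\kappa\le d^{-10}$. There are $O(d^2)$ pairs and rounds. All the other exceptional events of Lemma 4 have total probability at most $d^3e^{-c\sqrt L}$.

Finally, append a round whose circuit is the identity on the result. With probability at least $1-G\eta$ it has no fault, and then its first copy is correct. The depth is $O(NGL^3)=d^{1+o(1)}$. □

## 5 Approximation Scheme for Universality

We keep the lanes and processors of Lemma 5.

### 5.1 Initializing layers

The first layers compare the signal with thresholds.

**Lemma 6.** *Let $\rho>0$, let $n,Q$ be positive integers with $Q,\ s(n+1)\le L/4$, and put $\lambda=\rho/(2Q)$. Assign to a lane a threshold $t$ and $Q$ consecutive inputs in its middle. Suppose that these inputs differ from one another by at most $\lambda$. The first $n+1+T$ layers can be chosen, with masks independent of the lane, so that:*

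*(i) If the inputs are all at most $t$, the lane carries 0.*

*(ii) If they are all at least $t+2\rho$, it carries 1 except with probability $e^{-cQp^n}+e^{-cL}$.*

*(iii) In every case it carries a bit except with probability $p^n+e^{-cL}$.*

*Proof.* Call these inputs $x_1,\dots,x_Q$. Use the first mask $\mathbf e/\lambda$, and choose the biases to produce the activations

$$\sigma\big((x_k-t)/\lambda-2k\big),\qquad k=1,\dots,Q.$$

Block the other neurons of the lane. Any two of the arguments differ by at least 1, so at most one activation lies in $(0,1)$.

Apply $n$ layers with mask $\mathbf e$ and zero biases. Each activation is retained independently with probability $p^n$. So all values lie in $\{0\}\cup[1,\infty)$, except with probability $p^n$. Finish with a run. Lemma 3(iii) gives (iii).

In case (i) all activations vanish. In case (ii) all are at least 1, and we apply Lemma 3 to the binomial set of retained ones. □

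The factor $1/\lambda$ can be removed from the first mask. By homogeneity of $\sigma$, it suffices to multiply all biases by $\lambda$ and to divide the coefficients in (1.2) by $\lambda$.

### 5.2 Output layers

**Lemma 7.** *Suppose that $b=O(\log d)$ specified lanes carry bits $z_1,\dots,z_b$, and let $a_0,\dots,a_b\in\mathbb R$. With $d^{1+o(1)}$ further layers, whose parameters do not depend on the bits, we can achieve*

$$\Big|f^*-a_0-\sum_{\nu=1}^ba_\nu z_\nu\Big|\le d^{-1/2+o(1)}\sum_{\nu=0}^b|a_\nu|$$

*with probability at least $1-1/d$.*

*Proof.* Put $z_0=0$ and clear the other lanes. Move and copy the bits, preserving their order, until each of $z_0,\dots,z_b$ fills $N'=d^{1-o(1)}$ lanes. This needs no NOT.

Perform one more run in each of these lanes. Except with total probability $d^3e^{-c\sqrt L}$, the positive set of each lane is $\xi_*$ if its bit is 1, and empty otherwise.

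In each lane block all sites but one central site $i$, at the same relative position. Apply $\Delta$, and give site $i+1$ of this last layer the bias $-1$. For a lane with bit $z$, the corresponding term of (1.2), without its coefficient, is

$$V=\omega^{(J)}_{i+1}(1-z\zeta),\qquad \zeta=\omega_{i,i+1}\mathbf 1_{\{i\in\xi_*\}}.$$

The variables $\zeta$ of different lanes are independent and identically distributed. Their mean $\theta$ is at least $c$, by Lemma 3(ii). Let $\overline V_\nu$ be the average of $V$ over the lanes of $z_\nu$. By Hoeffding's inequality,

$$|\overline V_\nu-p(1-\theta z_\nu)|\le(\log d)/\sqrt{N'},\qquad \nu=0,\dots,b,$$

except with probability $2(b+1)e^{-2\log^2d}$. Choose the coefficients so that

$$f^*=\frac{a_0}{p}\overline V_0+\sum_{\nu=1}^b\frac{a_\nu}{p\theta}\big(\overline V_0-\overline V_\nu\big).$$

This gives the stated bound. □

### 5.3 Proofs of the main results

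*Proof of Theorem 1(a).* Choose $\rho>0$ such that $|F(u)-F(u')|\le\epsilon/4$ whenever $u,u'\in K$ and $\|u-u'\|_\infty\le6\rho$. By compactness, $(0,1]$ has a finite partition into intervals of positive length on which every $u\in K$ oscillates by at most $\rho$.

For each interval, use one comparison from Lemma 6 for every multiple $t$ of $\rho$ with $|t|\le\sup_K\|u\|_\infty+\rho$. Their total number $S$ does not depend on $d$. Choose $n$ and then $Q$ so that

$$S\big(p^n+e^{-cQp^n}\big)\le\epsilon/2.$$

Again by compactness, each interval contains a subinterval on which every $u\in K$ oscillates by at most $\lambda=\rho/(2Q)$. For large $d$ this subinterval contains enough processors to hold the comparisons, one in each.

With probability at least $1-\epsilon/2-o(1)$, we obtain a string of $S$ bits *compatible* with $u$. This means that a bit is 0 if $u\le t$ on its interval, and 1 if $u\ge t+2\rho$ there.

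Two signals compatible with the same string are within distance $6\rho$. Otherwise their ranges on some interval would be more than $4\rho$ apart, and some threshold would force different bits. Hence a fixed finite table assigns to each string a binary number within $\epsilon/2$ of $F(u)$ for all compatible $u\in K$.

An array program collects the $S$ bits in one processor and evaluates this table. Lemmas 5 and 7 complete the proof, and their bounds are uniform in $u$. □

*Proof of Theorem 1(b).* We use the theorem of Aizenman and Barsky [1] for translation invariant, finite range oriented site or bond percolation: if $p<p_c$, the set $\mathcal C$ reached from a given site satisfies $\mathbb E|\mathcal C|<\infty$.

Let $k_0=\lfloor ad\rfloor$ and suppose first that $J\ge2$. Let $E_k$ be the event that no open path from $(k,1)$ has at least $\max\{1,|k-k_0|/s\}$ edges. These events are decreasing, each has probability at least $q^{s+1}$, and

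$$\sum_k\mathbb P(E_k^c)\le\sum_k\mathbb P\big(|\mathcal C|>|k-k_0|/s\big)\le C\,\mathbb E|\mathcal C|.$$

By Harris' inequality, $E=\bigcap_kE_k$ has probability at least some $c_0>0$ which is independent of the network.

For fixed $\omega$, the value $\phi_i^{(j)}$ depends only on those $\phi^{(1)}_k$ which are joined to it by open paths. Suppose that $j\ge2$ and that this value depends on both $u$ and $v$. Then it is reached from first-layer sites $k\le k_0+s$ and $k'>k_0$, with $|k-k'|\le s(j-1)$. It follows that $|k-k_0|\le s(j-1)$, contrary to $E_k$.

Thus on $E$ every term of (1.2) is unaffected by $u$ or by $v$, so $f^*$ satisfies (1.3). If $J=1$, the same conclusion holds on the event that $\omega_k^{(1)}=0$ for $k_0<k\le k_0+s$. We may assume $c_0\le q^s$.

Take a network as in Definition 2 with $4\epsilon<c_0$. For some $\omega$, its output satisfies (1.3) and is within $\epsilon$ of $F$ at all four signals. So the left side of (1.3) has absolute value at most $4\epsilon$. Let $\epsilon\to0$. □

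*Proof of Corollary 1.* The case $p>p_c$ is Theorem 1(a). For $p<p_c$, repeated use of (1.3) shows that a reliably approximable function is additive.

Conversely, approximate each $f_a$ uniformly by a finite sum $\sum_lc_{a,l}\sigma(x_a-t_{a,l})$. Take $J=1$ and the mask $\mathbf e$. Assign to each term $M\asymp d$ of the neurons which read $x_a$, with bias $t_{a,l}$ and coefficient $c_{a,l}/(pM)$. The output has the desired mean and variance $O(1/d)$, uniformly in $x$. Chebyshev's inequality finishes the proof. □

*Proof of Theorem 2.* Each of the $D$ steps of the signal contains at least $N/(2D)$ processors. Put $\rho=4D/N$, and compare each $x_a$ with all multiples of $\rho$ in $[0,1]$. In Lemma 6 choose $p^n\asymp1/\log d$ and $Q=\lceil\log^3d\rceil$.

At most two comparisons per coordinate fall outside cases (i) and (ii). So with probability $1-O(1/\log d)$, all lanes carry bits, and those in cases (i) and (ii) are correct. Counting the ones then gives $\widehat x\in[0,1]^D$ with $\|\widehat x-x\|_\infty=O(1/N)$. An array program computes $\widehat x$ and sends it to every processor in $O(N)$ rounds.

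Partition $[0,1]^D$ into at most $N^2$ cubes of side $O(N^{-2/D})$, and assign at most $N$ cubes to each processor. In successive rounds, each processor checks whether $\widehat x$ lies in one of its cubes. If so, it evaluates at $\widehat x$ the Taylor polynomial of $f$ of degree $r$ for that cube, to accuracy $1/N$.

The cube and the rounded Taylor coefficients are built into the circuit of that round. They have $O(\log d)$ bits, so the circuit has size $(\log d)^{O(1)}$. A further $O(N)$ rounds bring the answer to the first processor. It is a bounded binary number which differs from $f(x)$ by

$$O\big(N^{-2\alpha/D}+N^{-\min\{\alpha,1\}}\big).$$

Since $D\ge2$, we have $\min\{\alpha,1\}\ge\gamma$. Lemmas 5 and 7 now give (1.4).

For (1.5), condition on all failures before the last layer. The output becomes $Z=\sum_{k=1}^{d_J}a_k\omega_k$ with fixed numbers $a_k$. If $\|a\|_2\le|f(x)|/(2\sqrt{d_J})$, then $|Z|\le|f(x)|/2$ surely, and (1.5) holds.

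Otherwise let $Z'$ be an independent copy of $Z$. Then

$$\mathbb E(Z-Z')^2=2pq\|a\|_2^2,\qquad \mathbb E(Z-Z')^4\le3\|a\|_2^4.$$

The Paley–Zygmund inequality gives $\mathbb P(|Z-Z'|\ge\sqrt{pq}\,\|a\|_2)\ge(pq)^2/3$. Consequently

$$\mathbb P\big(|Z-f(x)|\ge\tfrac12\sqrt{pq}\,\|a\|_2\big)\ge(pq)^2/6.$$

Averaging over the earlier failures proves (1.5). □
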